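# Wasserstein Distributionally Robust Control under Partial Observation: Regret Exponents for Sub-Gaussian Nominal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein distributionally robust control (WDRC), an adversary watches the outputs and selects each disturbance distribution within distance $\theta$ of a nominal one. We study this game for observable, stabilizable linear systems with positive definite quadratic stage costs and with nondegenerate Gaussian sensor noise and initial state. The nominal distributions may be arbitrary sub-Gaussian laws, including empirical ones. We construct one nonlinear controller whose cost per stage is within $O(\theta^{2/(2k+1)}\log^4(1/\theta))$ of the best response to every adversary, uniformly in the horizon. Here $k$ is the size of the largest unit-circle Jordan block not excited by a Gaussian component of the nominal noise. Thus, if no eigenvalue lies on the unit circle, the optimality gap in the original WDRC problem is of second order in $\theta$, up to logarithms. For bounded, finitely supported nominal laws and a fixed plant, the controller runs in time polynomial in $1/\theta$. The exponent $2$ is also attained, whatever the eigenvalues, when the nominal laws have densities uniformly bounded below on a ball. It cannot be exceeded unless the input matrix is zero. The exponent $2/(2k+1)$ is exact for Gaussian nominal laws under a nondegeneracy condition. Finally, the mean and covariance do not determine the exponent: for a scalar integrator with a sufficiently noisy sensor, it is $2$ for standard Gaussian disturbances and $2/3$ for random signs.

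## I. Introduction

When the state of a linear system is measured exactly, the optimal controller for a quadratic cost depends on independent disturbances only through their means. With noisy measurements, it depends on their entire distribution, because it must compute the conditional mean of the state. For Gaussian disturbances, this is done by the Kalman filter. For other disturbances, the optimal filter is generally nonlinear, has unbounded memory, and exploits fine features of the distribution. These are the features that a model estimated from data is least likely to get right.

Wasserstein distributionally robust control (WDRC) addresses such errors by optimizing against all distributions in a ball of radius $\theta$ around a nominal one [1]. Hakobyan and Yang [2] posed the partially observable version, with an adversary that reacts to the measurements. They replaced the ball by a penalty involving only means and covariances, which leads to an affine controller and an instance-dependent estimate of the optimality gap. Affine policies were later proved optimal for Gaussian or elliptical nominal laws under other descriptions of the adversary [3], [4]. For a general nominal law, however, affine policies can lose a constant amount per stage however small the radius is. This leaves a basic question open: how much of the benefit of nonlinear filtering can be retained under Wasserstein ambiguity?

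We measure the loss by *ex-ante regret*, the excess cost over the best causal controller that knows the true law. This criterion has been studied for fully observed linear-quadratic control [5], and bounds quadratic in the radius are known for static linear regression [6]. It differs from regret against a noncausal controller, which has been considered under partial observation in [7]. Continuity of optimal costs under model changes is known for broad classes of partially observed problems [8]. We are not aware of earlier sharp rates in the radius, uniform in the horizon, for non-Gaussian linear systems under partial observation.

In this paper, we obtain such rates for observable, stabilizable plants with Gaussian sensor noise and initial state and with sub-Gaussian nominal laws (Assumptions 1 and 2). Our controller restarts a nominal Bayes filter periodically and clips it around a linear observer (Section III). Its regret per stage is at most of order $\theta^{2/(2k+1)}$, up to logarithms, where $k$ is determined by the unexcited modes on the unit circle. The same bound applies to its optimality gap in the game of [2], with no relaxation of the Wasserstein constraint (Section IV). Unstable plants and discrete disturbances are allowed, and no filter stability or mixing assumption is made.

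Section V gives lower bounds. They match the exponent for every nominal law when $k=0$ and the input matrix is nonzero. They also match it for Gaussian laws under a nondegeneracy condition, and for an integrator with integer-valued disturbances and a sufficiently noisy sensor.

Several ingredients have precedents. The passage from relative entropy of outputs to filter errors, and the use of observability in it, come from the study of incorrect initial conditions [9], [10]. Lemma 4 is a version of an inequality of Jiang and Zhang [11] and is proved by their recursion. Limited-memory filters [12] and grid filters [13] are classical. The lower bounds use the bump construction of nonparametric regression [14], where the power $2/(2k+1)$ also arises. The main new step is Lemma 2, which turns history-dependent Wasserstein perturbations into a relative entropy bound for the outputs, even for unstable plants.

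## II. Preliminaries

### A. Notation

We write $\|x\|_S^2=x^\top Sx$ and $x_{s:t}=(x_s,\dots,x_t)$. The projection of $x$ onto the centered Euclidean ball of radius $b$ is $[x]_b$. The density of $\mathcal N(0,S)$ is $\phi_S$, relative entropy is $\mathrm{KL}$, and the 2-Wasserstein distance is $W_2$. For an event $\mathcal E$, we let $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. Throughout,
$$0<\theta\le 1/3,\qquad \ell:=\log(1/\theta).$$
The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the matrices and the number $\sigma$ in Assumptions 1 and 2. It never depends on $\theta$, the horizon, or the adversary.

### B. Problem Setup

The plant is
$$x_{t+1}=Ax_t+Bu_t+\hat w_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vector $\hat w_t$ is the known nominal mean of the disturbance, so the nominal law $\mathbb Q_t$ of $w_t$ is centered. A policy $\pi\in\Pi$ selects $u_t$ as a Borel function of $I_t=(y_{0:t},u_{0:t-1})$. Against an adversary $\gamma$, its cost is
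$$J(\pi,\gamma)=\mathbb E\Big[x_T^\top Q_fx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big].$$

**Assumption 1.** The pair $(A,C)$ is observable, $(A,B)$ is stabilizable, $Q,R\succ0$, and $Q_f\succeq0$. Moreover, $x_0\sim\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0\succ0$, and $v_t\sim\mathcal N(0,M)$ with $M\succ0$, independently of $(x_0,v_{0:t-1},w_{0:t-1})$.

**Assumption 2.** For some $\Sigma\succeq0$ and $\sigma>0$, each $\mathbb Q_t$ is the law of $a_t+\Sigma^{1/2}\xi_t$. Here $\xi_t\sim\mathcal N(0,I)$ is independent of $a_t$, $\mathbb Ea_t=0$, and $\mathbb E\exp(\|a_t\|^2/\sigma^2)\le2$.

Since $\Sigma=0$ is permitted, Assumption 2 covers every uniformly sub-Gaussian sequence of nominal laws.

Let $\mathcal C=\sum_{j<n}A^j\,\mathrm{range}(\Sigma)$, and consider the map induced by $A$ on $\mathbb R^n/\mathcal C$. We define $k$ as the size of its largest Jordan block with an eigenvalue of modulus one, and set $k=0$ if there is none. In particular, $k=0$ if $A$ has no eigenvalue on the unit circle or if $\Sigma\succ0$.

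We describe the adversary through purified outputs [15]. Let $\bar x_0=m_0$ and $\bar x_{t+1}=A\bar x_t+Bu_t+\hat w_t$. Then $z_t=x_t-\bar x_t$ and $\eta_t=y_t-C\bar x_t$ satisfy
$$z_{t+1}=Az_t+w_t,\qquad \eta_t=Cz_t+v_t. \tag{1}$$
An adversary $\gamma\in\Gamma$ is a sequence of Borel maps
$$\gamma_t(\eta_{0:t},w_{0:t-1})\in\mathcal D_t:=\{\mathbb P: W_2(\mathbb P,\mathbb Q_t)\le\theta\},$$
which specify the conditional law of $w_t$ given $(x_0,v_{0:t},w_{0:t-1})$. These laws may have nonzero means and need only have second moments.

Let $\Gamma_{\mathcal D}\subset\Gamma$ consist of the adversaries that use only $\eta_{0:t}$. For any fixed policy, $I_t$ and $\eta_{0:t}$ determine each other. Therefore,
$$J^*_{\mathrm{DR}}:=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi,\gamma)$$
is the value of the WDRC problem of [2], in which the adversary observes $I_t$.

### C. Measuring Performance via Regret

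Each $\gamma\in\Gamma$ induces a law of $(x_0,w,v)$ that does not depend on the policy. We define
$$\mathrm{Reg}(\pi,\gamma)=J(\pi,\gamma)-\inf_{\pi'\in\Pi}J(\pi',\gamma),\qquad \mathcal R_T(\theta)=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}\mathrm{Reg}(\pi,\gamma).$$

Regret can be expressed as an estimation error. Set $P_T=Q_f$ and
$$H_t=R+B^\top P_{t+1}B,\quad K_t=-H_t^{-1}B^\top P_{t+1}A,\quad P_t=Q+A^\top P_{t+1}(A+BK_t).$$
By standard Riccati theory, $(P_t,H_t,K_t)$ converges to a limit $(P,H,K)$ as $T-t\to\infty$, and $A+BK$ is Schur stable. For a sequence $w$, put $r_T=0$ and
$$r_t=(A+BK_t)^\top(P_{t+1}w_t+r_{t+1}),\qquad \beta_t(w)=-H_t^{-1}B^\top(P_{t+1}w_t+r_{t+1}).$$
The nominal feedforward term is $L_t:=\beta_t(\hat w)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For $\gamma\in\Gamma$, put $\hat z_t=\mathbb E[z_t\mid\eta_{0:t}]$ and $\hat\beta_t=\mathbb E[\beta_t(w)\mid\eta_{0:t}]$. Then $\|\hat\beta_t\|\le c\theta$, and every policy satisfies*
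$$\mathrm{Reg}(\pi,\gamma)=\sum_{t=0}^{T-1}\mathbb E\big\|u_t-K_t(\bar x_t+\hat z_t)-L_t-\hat\beta_t\big\|_{H_t}^2. \tag{2}$$

This standard completion of squares is carried out in Appendix A.

## III. Controller Design and Tractable Implementation

### A. Approximation with a Restarted Filter

Fix a gain $F$ such that $A-FC$ is Schur stable, and run the observer
$$o_0=0,\qquad o_{t+1}=Ao_t+F\nu_t,\qquad \nu_t:=\eta_t-Co_t.$$
Its error $e_t=z_t-o_t$ obeys
$$e_{t+1}=(A-FC)e_t+w_t-Fv_t. \tag{3}$$
We estimate this error with a Bayes filter that is restarted every
$$\tau:=\big\lceil\theta^{-2/(2k+1)}\big\rceil$$
stages. Let $g_t=CA^tz_0+v_t$ and $Z_s=\mathrm{Cov}(A^sz_0\mid g_{0:s-1})$. The matrices $Z_s$ are Kalman prediction covariances for zero process noise. They are bounded, as (3) shows when $w=0$.

For each restart time $s\in\{0,\tau,2\tau,\dots\}$, the *working model* $q_s$ is the system (1) started from
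$$z_s\sim\mathcal N\big(o_s,\;Z_s+\mathbf 1_{\{s>0\}}I\big)$$
and driven by independent disturbances with laws $\tilde{\mathbb Q}_t=\mathbb Q_t*\mathcal N(0,\theta^2I)$. For $s\le t<s+\tau$, our policy $\pi^*$ applies
$$u_t=K_t(\bar x_t+o_t+\tilde e_t)+L_t,\qquad \tilde e_t:=\mathbb E_{q_s}\big[\,[e_t]_b\mid\eta_{s:t}\big]. \tag{4}$$
The clipping radius $b$ is a constant multiple of $\sqrt\ell$, specified in Appendix C.

### B. Robustness of the Filter

The analysis looks $n$ stages ahead, so we continue the system beyond the horizon with $\gamma_t=\mathbb Q_t:=\mathbb Q_{T-1}$. The true disturbance laws may be singular with respect to those of the working model. The output laws are nevertheless close.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Fix $\gamma\in\Gamma$, a restart time $s$, and $1\le h\le\tau+n$. Let $p$ be the conditional law of $\eta_{s:s+h-1}$ given $\eta_{0:s-1}$ under $\gamma$, and let $q$ be its law under $q_s$. Then*
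$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\le c\big(\ell\,\mathbf 1_{\{s>0\}}+h\,\theta^{2/(2k+1)}\big).$$

Appendix B contains the proof. Its idea is to attribute each part of the perturbation to a source of Gaussian randomness. The sensor noise accounts for the stable modes, the initial state for the unstable modes, and later Gaussian disturbances for the excited unit-circle modes. Only the unexcited unit-circle modes accumulate error.

Next, observability converts accurate output prediction into accurate state estimation.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $\gamma\in\Gamma$ and $s\le t<s+\tau$. Let $\kappa_t$ be the expected relative entropy of the conditional law of $\eta_{t:t+n}$ given $\eta_{0:t-1}$ under $\gamma$, with respect to the corresponding conditional law under $q_s$. Then*
$$\mathbb E\|o_t+\tilde e_t-\hat z_t\|^2\le c\,\ell^3(\kappa_t+\theta^2).$$

We prove this in Appendix C.

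### C. Solution via a Grid Recursion

The conditional expectation in (4) can be approximated by a deterministic forward recursion whose size is independent of the horizon.

**Proposition 1.** *In addition to Assumptions 1 and 2, suppose that each $a_t$ takes at most $N$ values, all of norm at most $\sigma/\theta$. With $cN\theta^{-36n}$ arithmetic operations and elementary function evaluations per stage, one can compute a vector $e_t^\circ$ such that $\mathbb E\|e_t^\circ-\tilde e_t\|^2\le c\theta^2$ for every $\gamma\in\Gamma$.*

The proof is in Appendix D. The bound is polynomial in $N$ and $1/\theta$ for a fixed plant. We have not optimized it, and it is exponential in the dimension.

## IV. Performance Guarantee

### A. Regret Bounds

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every horizon $T$ and every $\gamma\in\Gamma$,*
$$\mathrm{Reg}(\pi^*,\gamma)\le c\,T\,\theta^{2/(2k+1)}\log^4(1/\theta).$$
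*In the setting of Proposition 1, the same bound holds when $e_t^\circ$ replaces $\tilde e_t$ in (4).*

*Proof.* For each restart time $s<T$, apply Lemma 2 with $h=\min\{\tau,T-s\}+n$. By the chain rule, the sum of the $\kappa_t$ in this episode is at most $n+1$ times the expected relative entropy in that lemma. There are at most $T/\tau$ positive restart times, and the values of $h$ add up to at most $(n+1)T$. Hence
$$\sum_{t<T}\kappa_t\le c\,\ell\,T\theta^{2/(2k+1)}.$$
Lemma 1 and the boundedness of $K_t$ and $H_t$ give
$$\mathrm{Reg}(\pi^*,\gamma)\le c\sum_{t<T}\mathbb E\|o_t+\tilde e_t-\hat z_t\|^2+cT\theta^2.$$
The first claim now follows from Lemma 3. The second follows from Proposition 1 and the triangle inequality. ∎

A Gaussian component is not the only way to excite the unit-circle modes. A local lower bound on the density also suffices, which covers uniform disturbances, for example.

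**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that there are $\alpha,r_0>0$ such that each $\mathbb Q_t$ dominates $\alpha$ times the Lebesgue measure on some ball of radius $r_0$. Then, whatever the eigenvalues of $A$,*
$$\mathcal R_T(\theta)\le c\,T\,\theta^2\log^{n^2+4}(1/\theta),$$
*where $c$ may also depend on $\alpha$ and $r_0$.*

The proof, given in Appendix E, uses the policy (4) with a modified working model.

### B. Optimality Gap

A policy that nearly matches the best response to every adversary also nearly solves the minimax problem.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$J^*_{\mathrm{DR}}\le\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi^*,\gamma)\le J^*_{\mathrm{DR}}+c\,T\theta^{2/(2k+1)}\ell^4.$$
*If also $T\ge2$ and $\mathrm{Tr}\,\mathrm{Cov}(\mathbb Q_t)\ge v_*>0$ for all $t$, then the ratio of the worst-case cost of $\pi^*$ to $J^*_{\mathrm{DR}}$ is at most $1+c\,\theta^{2/(2k+1)}\ell^4/v_*$.*

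*Proof.* Every $\gamma\in\Gamma_{\mathcal D}$ satisfies $\inf_\pi J(\pi,\gamma)\le J^*_{\mathrm{DR}}$, so Theorem 1 gives the first claim. Under the nominal laws, every policy has $\mathbb E\|x_{t+1}\|^2\ge v_*$. Thus $J^*_{\mathrm{DR}}\ge\lambda_{\min}(Q)v_*(T-1)$, which gives the second. ∎

In particular, under the conditions of the corollary, the relative guarantee is $1+O(\theta^2\log^4(1/\theta))$ whenever $A$ has no eigenvalue on the unit circle. The comparison is with all nonlinear policies, and the bound is uniform in the horizon.

## V. Lower Bounds and Examples

We now examine whether the exponents can be improved. Except in Section V-C, the adversaries below only translate each $\mathbb Q_t$ by a deterministic vector $\mu_t$ with $\|\mu_t\|\le\theta$. The lower bounds therefore also hold with $\Gamma_{\mathcal D}$ in place of $\Gamma$.

**Proposition 2.** *Under Assumptions 1 and 2, if $B\neq0$, then $\mathcal R_T(\theta)\ge(T-1)\theta^2/c$.*

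*Proof.* For $t\le T-2$ we have $P_{t+1}\succeq Q$, so there is a unit vector $f_t$ with $\|B^\top P_{t+1}f_t\|\ge1/c$. Take $\mu_t=\theta\epsilon_tf_t$ with independent fair signs $\epsilon_t$, and $\mu_{T-1}=0$. In the $t$th term of (2), the sign $\epsilon_t$ enters only through the summand $-H_t^{-1}B^\top P_{t+1}\mu_t$ of $\hat\beta_t$. The average of that term over the signs is therefore at least $\theta^2/c$. ∎

Consequently, when $B\ne0$, the exponent $2$ is exact for every nominal law with $k=0$ and for every nominal law covered by Theorem 2.

For the remaining bounds, we draw $\gamma$ from a prior. By (2) and $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$,
$$\mathcal R_T(\theta)\ge\frac1c\sum_{t<T}\mathbb E\big\|K_t\big(\hat z_t-\mathbb E[\hat z_t\mid\eta_{0:t}]\big)\big\|^2-cT\theta^2. \tag{5}$$
Here $\hat z_t$ is computed with knowledge of $\gamma$, while both displayed expectations also average over $\gamma$.

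### A. Gaussian Disturbances

Let $\mathbb Q_t=\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular, as it is when estimated from few samples. The Kalman gains $G_t$ converge to a limit $G$ (see Appendix F). Put $\bar A=A(I-GC)$.

**Theorem 3.** *Let Assumption 1 hold, let $\mathbb Q_t=\mathcal N(0,\Sigma)$, and let $k\ge1$. Suppose that $B^\top Pf\neq0$ for every eigenvector $f$ of $\bar A$ whose eigenvalue has modulus one. Then*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\theta)}{T}\ge\frac{\theta^{2/(2k+1)}}{c}.$$
*The eigenvector condition holds automatically if $\mathrm{rank}\,B=n$, or if $\Sigma=0$ and the spectral radius of $A$ is one.*

The proof is in Appendix F.

### B. Non-Gaussian Disturbances

In the Gaussian case, a slow rate requires a singular covariance. Quantized disturbances can cause it even when the covariance is positive.

**Theorem 4.** *Let Assumption 1 hold with $A=B=C=1$. Let every $\mathbb Q_t$ equal a centered law $\mathbb Q$ supported on finitely many integers. There is $M_0$, depending on $\mathbb Q$, such that for $M\ge M_0$,*
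$$\liminf_{T\to\infty}\frac{\mathcal R_T(\theta)}{T}\ge\frac{\theta^{2/3}}{c},$$
*where $c$ may also depend on $\mathbb Q$.*

The proof is in Appendix G. For this plant, Theorems 1 and 4 give the exponent $2/3$ when the nominal law is uniform on $\{-1,1\}$. Theorem 1 and Proposition 2 give the exponent $2$ when it is $\mathcal N(0,1)$. The first two moments therefore do not determine even the order of the regret.

Nonlinear policies are necessary in Theorem 1. To see this, take $A=1/2$, $B=C=1$, and disturbances uniform on $\{-1,1\}$. For $t\ge1$, every affine estimate of $z_t$ has mean squared error at least $M/(1+M)$. On the other hand, $\mathrm{sign}(\eta_{j+1}-\eta_j/2)$ equals $w_j$ except with probability at most $e^{-2/(5M)}$. Feeding these guesses into (1) estimates $z_t$ with root mean squared error at most $4e^{-1/(5M)}+2^{-t}\Sigma_0^{1/2}$. For small $M$ and large $T$, (2) then shows that every affine policy has regret at least $T/c$ under the nominal law itself.

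### C. Information Available to the Adversary

Theorem 1 fails if the adversary can look at the state, even once.

**Proposition 3.** *Let Assumption 1 hold with $A=2$ and $B=C=M=1$, and let $\mathbb Q_t$ be the point mass at zero. Enlarge $\Gamma$ by allowing $\gamma_0$ to depend on $x_0$. Then $\liminf_{T\to\infty}\mathcal R_T(\theta)/T\ge1/c$ for all sufficiently small $\theta>0$.*

The proof is in Appendix H.

## VI. Conclusions and Future Work

Under Assumptions 1 and 2, one nonlinear controller comes close to the best response to every output-observing Wasserstein adversary. Up to logarithms, its loss per stage is of second order in the radius unless the plant has unit-circle modes that the Gaussian part of the noise leaves unexcited. In that case, the largest such Jordan block gives an exponent that is attained by the examples of Section V. These bounds also control the optimality gap in the unrelaxed WDRC problem.

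Some questions remain open. We have not determined the sharp logarithmic factors, nor the exact exponent for an arbitrary discrete nominal law on a plant with unit-circle modes. It would also be useful to replace the grid recursion by a more economical filter with the same guarantee.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix the sequence $w$ and treat it as known. Dynamic programming gives value functions with quadratic part $x^\top P_tx$ and minimizers $K_tx+L_t+\beta_t(w)$. After completing the square at every stage, the total cost of an arbitrary input sequence equals
$$\Xi(x_0,w)+\sum_{t<T}\big\|(u_t-K_t\bar x_t-L_t)-(K_tz_t+\beta_t(w))\big\|_{H_t}^2,$$
where the quadratic function $\Xi$ does not involve the inputs.

As the policy varies, the first bracket ranges over all Borel functions of $\eta_{0:t}$. The joint law of $\eta$ and the second bracket does not depend on the policy. Orthogonal projection therefore gives (2).

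Since $K_t\to K$ as $T-t\to\infty$ and $A+BK$ is Schur stable, products of consecutive matrices $A+BK_t$ decay geometrically, uniformly in $T$. Hence $\beta_t(w)=\sum_{j\ge t}B_{t,j}w_j$ with $\sum_j\|B_{t,j}\|\le c$. Every law in $\mathcal D_j$ has a mean of norm at most $\theta$. Thus $\|\mathbb E[w_j\mid\eta_{0:t}]\|\le\theta$ for $j\ge t$, and $\|\hat\beta_t\|\le c\theta$. ∎

### B. Proof of Lemma 2

*Step 1: Coupling.* Write $\tilde{\mathbb Q}_t$ as the law of $\tilde a_t+\Sigma^{1/2}\xi_t$, where $\tilde a_t$ is $a_t$ plus an independent $\mathcal N(0,\theta^2I)$ vector. Every law in $\mathcal D_t$ is within $(1+\sqrt n)\theta$ of $\tilde{\mathbb Q}_t$. Optimal couplings can be chosen measurably in their marginals [16, Cor. 5.22]. Using auxiliary uniform variables $U_t$, we can therefore realize the process under $\gamma$ with
$$w_t=\tilde a_t+\Sigma^{1/2}\xi_t+\delta_t,\qquad \mathbb E\|\delta_t\|^2\le c\theta^2. \tag{6}$$
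The triples $\omega_t=(\tilde a_t,\xi_t,U_t)$ are independent of each other and of $(z_0,v)$, and $\delta_t$ is a function of $(\omega_{0:t},\eta_{0:t})$. By induction,
$$\mathcal H_t:=\sigma(\omega_{0:t-1},\eta_{0:t-1})=\sigma(\omega_{0:t-1},g_{0:t-1}),$$
and $w_{0:t-1}$ is $\mathcal H_t$-measurable.

*Step 2: A deterministic estimate.* Let $\mathsf P_-$, $\mathsf P_0$, and $\mathsf P_+$ be the spectral projections of $A$ for the eigenvalues inside, on, and outside the unit circle. Put $t_1=s+h-1$, let $\mathbf O$ stack $C,CA,\dots,CA^{h-1}$, and let
$$V=\mathrm{Cov}(g_{s:t_1}\mid g_{0:s-1})=\mathbf OZ_s\mathbf O^\top+I\otimes M.$$
We claim that every sequence $d_s,\dots,d_{t_1}$ satisfies
$$\big\|(Cd_t)_{t=s}^{t_1}\big\|_{V^{-1}}^2\le c\Big(\|d_s\|^2+\sum_{t=s}^{t_1-1}\|d_{t+1}-Ad_t\|^2+\sum_{t=s}^{t_1}\|\mathsf P_0d_t\|^2\Big). \tag{7}$$

Set $d_t=0$ for $t<s$. The matrix $V^{-1}$ is the lower right block of $\mathrm{Cov}(g_{0:t_1})^{-1}$. Hence the left side of (7) equals
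$$\min_x\Big\{\|x\|^2_{\Sigma_0^{-1}}+\sum_{t=0}^{t_1}\|C(d_t-A^tx)\|^2_{M^{-1}}\Big\}.$$
Choose $x$ in the unstable subspace so that $A^{t_1}x=\mathsf P_+d_{t_1}$.

The sequence $\mathsf P_+d_t-A^tx$ vanishes at $t_1$ and solves a stable backward recursion driven by $\mathsf P_+(d_{t+1}-Ad_t)$. The sequence $\mathsf P_-d_t$ solves a stable forward recursion. The squared $\ell_2$ norms of both are therefore bounded by the first two terms on the right of (7). Evaluating the former at $t=0$ bounds $\|x\|^2$ in the same way. This proves (7).

*Step 3: Excited unit-circle modes.* On the range of $\mathsf P_0$, the reachable subspace of $(A,\mathsf P_0\Sigma^{1/2})$ is $\mathsf P_0\mathcal C$. Choose $D$ so that $\check A=A-\mathsf P_0\Sigma^{1/2}D$, acting on that range, is nilpotent on $\mathsf P_0\mathcal C$. The other Jordan blocks of $\check A$ are the unit-circle blocks of $A$ on $\mathbb R^n/\mathcal C$. Consequently, $\sum_{j<h}\|\check A^j\|\le ch^k$.

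Define $d_s=0$ and
$$d_{t+1}=Ad_t+\delta_t-\Sigma^{1/2}D\mathsf P_0d_t,\qquad \xi_t'=\xi_t+D\mathsf P_0d_t.$$
Then $d_t$ is $\mathcal H_t$-measurable, and
$$w_t=w_t'+(d_{t+1}-Ad_t),\qquad w_t':=\tilde a_t+\Sigma^{1/2}\xi_t'.$$
Since $\mathsf P_0d_{t+1}=\check A\mathsf P_0d_t+\mathsf P_0\delta_t$, Minkowski's inequality and (7) give
$$\sum_t\mathbb E\|\xi'_t-\xi_t\|^2+\mathbb E\big\|(Cd_t)_t\big\|^2_{V^{-1}}\le ch^{2k+1}\theta^2\le ch\,\theta^{2/(2k+1)}. \tag{8}$$

*Step 4: Relative entropy.* By convexity, it suffices to bound the relative entropy after conditioning on $\mathcal H_s$. Let $m_s'=\mathbb E[z_s\mid\mathcal H_s]$, and let $\mathbf G$ be the map from disturbances to outputs over the episode. Under $\gamma$,
$$\eta_{s:t_1}=\mathbf Oo_s+\mathbf Gw'+(\zeta+\Delta),\qquad \Delta:=\mathbf O(m_s'-o_s)+(Cd_t)_t.$$
Here $\zeta=g_{s:t_1}-\mathbb E[g_{s:t_1}\mid g_{0:s-1}]$ has law $\mathcal N(0,V)$ and is independent of $(\omega,\mathcal H_s)$.

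The working model is obtained from the same formula by two replacements. The triples $\omega_t'=(\tilde a_t,\xi_t',U_t)$ are replaced by independent triples with the laws of $\omega_t$. The vector $\zeta+\Delta$ is replaced by an independent $\mathcal N(0,\tilde V)$ vector, where
$$\tilde V=V+\mathbf 1_{\{s>0\}}\mathbf O\mathbf O^\top.$$
By data processing, it is enough to compare these two joint laws.

Write $\tilde V^{-1}=\Lambda^\top\Lambda$ with $\Lambda$ lower triangular. Apply the chain rule, revealing $(\Lambda(\zeta+\Delta))_t$ and then $\omega_t'$ at each stage $t$. Together with $\mathcal H_s$, the variables revealed before stage $t$ generate $\mathcal H_t$.

The contribution of $\omega_t'$ is $\frac12\mathbb E\|\xi_t'-\xi_t\|^2$. Next, let $\mathcal N(b_t,S_t)$ be the conditional law of $(\Lambda\zeta)_t$ given $\mathcal H_t$. It equals the conditional law given $\zeta_{s:t-1}$. Since $(\Lambda\Delta)_t$ is $\mathcal H_t$-measurable, the contribution of $(\Lambda(\zeta+\Delta))_t$ is the expectation of
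$$\mathrm{KL}\big(\mathcal N(b_t+(\Lambda\Delta)_t,S_t)\,\|\,\mathcal N(0,I)\big)\le2\,\mathrm{KL}\big(\mathcal N(b_t,S_t)\,\|\,\mathcal N(0,I)\big)+\|(\Lambda\Delta)_t\|^2.$$
The expectations of the first terms on the right add up to $2\,\mathrm{KL}(\mathcal N(0,V)\,\|\,\mathcal N(0,\tilde V))$. As $V\preceq\tilde V$, we obtain
$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\le\frac12\sum_t\mathbb E\|\xi_t'-\xi_t\|^2+\log\frac{\det\tilde V}{\det V}+\mathbb E\|\Delta\|^2_{\tilde V^{-1}}. \tag{9}$$

If $s=0$, then $\tilde V=V$ and $m_s'=o_s=0$, so (8) finishes the proof. If $s>0$, apply (7) to the sequences $d_t=A^{t-s}x$ to get $\mathbf O^\top V^{-1}\mathbf O\preceq ch^{2n}I$. The logarithm in (9) is then at most $n\log(1+ch^{2n})\le c\ell$. Moreover, by (3) and (6),
$$\mathbb E\|\mathbf O(m_s'-o_s)\|^2_{\tilde V^{-1}}\le\mathbb E\|m_s'-o_s\|^2\le\mathbb E\|e_s\|^2\le c.$$
Combining these estimates with (8) proves the lemma. ∎

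### C. Proof of Lemma 3

We first prove the form of the Jiang–Zhang inequality [11] that we need.

**Lemma 4.** *Let $p$ and $q$ be convolutions of probability measures with $\phi_M$, and let $\mathcal S=\{p\ge\theta^3,\ p/2\le q\le2p\}$. Then*
$$\int_{\mathcal S}\|\nabla\log p-\nabla\log q\|^2\,p\le c\,\ell^3\,\mathrm{KL}(p\,\|\,q)+c\theta^3.$$

*Proof.* The inequality $\|\nabla\phi_M\|\le c\sqrt\ell\,\phi_M+\theta^3$ is inherited by $p$ and $q$. Thus $\psi=p+q+\theta^3$ satisfies $\|\nabla\psi\|\le\Omega\psi$, where $\Omega$ is a sufficiently large constant multiple of $\sqrt\ell$.

Assume $p\ne q$, fix a coordinate derivative $\partial$, and put $N_j^2=\int(\partial^j(p-q))^2/\psi$. Integration by parts gives $N_j^2\le N_{j-1}(N_{j+1}+\Omega N_j)$, that is,
$$N_{j+1}/N_j\ge N_j/N_{j-1}-\Omega.$$
Plancherel's theorem gives $N_j^2\le\theta^{-3}c^jj!$ for $j\ge1$.

Let $i=\lceil\ell\rceil$. If $N_1>2i\Omega N_0$, then $N_{i+1}\ge(i\Omega)^iN_1$, and so
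$$N_1^2\le\theta^{-3}c^{i+1}(i+1)!\,(i\Omega)^{-2i}\le\theta^3$$
by the choice of $\Omega$. In either case, $N_1^2\le c\ell^3N_0^2+\theta^3$. Also,
$$N_0^2\le2\int(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\,\|\,q).$$

On $\mathcal S$, the functions $p,q,\psi$ are comparable and $\|\nabla\log p\|\le c\sqrt\ell$. The identity
$$q(\nabla\log p-\nabla\log q)=\nabla(p-q)-(p-q)\nabla\log p$$
therefore bounds the integrand in the lemma by $c\big(\|\nabla(p-q)\|^2+\ell(p-q)^2\big)/\psi$. Summing over the coordinates proves the claim. ∎

*Proof of Lemma 3.* Write $e=e_t$ and $\hat e=\hat z_t-o_t$. In both the true and the working model, $\nu_t=Ce+v_t$ and
$$f:=(\eta_{t+j}-CA^jo_t)_{j=1}^n=\mathcal Oe+\mathsf n.$$
Here $\mathcal O$ stacks $CA,\dots,CA^n$, and $\mathsf n$ is a fixed linear function of $w_{t:t+n-1}$ and $v_{t+1:t+n}$. By observability, there is $c_0\ge1$ such that
$$\|x\|\le c_0(\|Cx\|+\|\mathcal Ox\|)\quad\text{for all }x. \tag{10}$$
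Let $r=c_1\sqrt\ell$, where the constant $c_1$ is large enough for the tail estimates below, and set $b=4c_0r$.

Under $\gamma$, (3) and (6) express each $X\in\{e,\nu_t,f\}$ as $X^0+X^1$, where $X^0$ has bounded sub-Gaussian norm and $\mathbb E\|X^1\|^2\le c\theta^2$. Hence
$$\mathbb E[\|X\|^2;\|X\|>r]\le4\,\mathbb E\|X^1\|^2+4\,\mathbb E[\|X^0\|^2;\|X^0\|>r/2]\le c\theta^2. \tag{11}$$

Let $p_0$ and $q_0$ be the conditional densities of $\nu_t$ given $\eta_{0:t-1}$ in the two models. Both are convolutions with $\phi_M$. Let $\mathcal G$ be the event that $\|\nu_t\|\le r$ and that $\nu_t$ lies in the set $\mathcal S$ of Lemma 4 for $(p_0,q_0)$.

Wherever $q_0/p_0\notin[1/2,2]$, we have $p_0\le c(\sqrt{p_0}-\sqrt{q_0})^2$. Therefore,
$$\Pr(\mathcal G^c)\le c\theta^2+cr^m\theta^3+c\kappa_t\le c(\kappa_t+\theta^2).$$
Together with $\|\tilde e_t\|\le b$ and (11), this gives
$$\mathbb E[\|\tilde e_t-\hat e\|^2;\mathcal G^c]\le c\ell(\kappa_t+\theta^2). \tag{12}$$

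We now work on $\mathcal G$. The subscripts $p$ and $q$ indicate conditioning on $\eta_{0:t}$ in the true and the working model, respectively. By Bayes' formula,
$$\mathbb E_q[1+\|v_t\|;\|v_t\|>r]\le2\theta^{-3}\sup_{\|v\|>r}(1+\|v\|)\phi_M(v)\le\theta.$$
In the working model, $\mathsf n$ is centered, sub-Gaussian, and independent of $(e,\eta_{s:t})$. So we also have $\mathbb E_q[1+\|\mathsf n\|;\|\mathsf n\|>r]\le\theta$.

Let $\mathrm{TV}$ be the total variation distance between the two conditional laws of $f$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}^2\le\kappa_t$. If $v_t$, $f$, and $\mathsf n$ all have norm at most $r$, then $\|e\|\le b$ by (10). Hence
$$\varepsilon:=\Pr\nolimits_q(\|e\|>b)\le2\theta+\mathrm{TV}+\Pr\nolimits_p(\|f\|>r),$$
and (11) gives $\mathbb E[\varepsilon^2;\mathcal G]\le c(\kappa_t+\theta^2)$.

For the current output, Tweedie's formula gives
$$C\hat e-\mathbb E_qCe=M(\nabla\log p_0-\nabla\log q_0)(\nu_t),$$
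while
$$\|\mathbb E_qCe-C\tilde e_t\|\le\mathbb E_q[\|Ce\|;\|e\|>b]\le2r\varepsilon+2\theta.$$
By Lemma 4, $\mathbb E[\|C(\tilde e_t-\hat e)\|^2;\mathcal G]\le c\ell^3(\kappa_t+\theta^2)$.

For the future outputs, put $r'=\|\mathcal O\|b+r$. The vector $[f]_{r'}-\mathcal O[e]_b-\mathsf n$ vanishes when $\|e\|\le b$ and $\|\mathsf n\|\le r$. Its norm never exceeds $2r'+\|\mathsf n\|$. Using also $\|\mathbb E_p\mathsf n\|\le c\theta$, we find
$$\begin{aligned}
\|\mathcal O\tilde e_t-\mathbb E_q[f]_{r'}\|&\le cr(\varepsilon+\theta),\\
\|\mathbb E_q[f]_{r'}-\mathbb E_p[f]_{r'}\|&\le2r'\,\mathrm{TV},\\
\|\mathbb E_p[f]_{r'}-\mathcal O\hat e\|&\le\mathbb E_p[\|f\|;\|f\|>r]+c\theta.
\end{aligned}$$
Thus $\mathbb E[\|\mathcal O(\tilde e_t-\hat e)\|^2;\mathcal G]\le c\ell(\kappa_t+\theta^2)$. The lemma follows from (10) and (12). ∎

### D. Proof of Proposition 1

Let $s\le t<s+\tau$, and note that $\tau\le2\theta^{-2}$. If $\|\nu_j\|>\theta^{-3}$ for some $j\in[s,t]$, set $e_t^\circ=0$. This event has probability at most $c\tau\theta^6$, so it contributes at most $cb^2\theta^4\le c\theta^2$ to the mean squared error.

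Otherwise, consider the posterior density of $e_{s:t}$ in the working model. It is proportional to
$$\phi_{Z_s+\mathbf 1_{\{s>0\}}I}(e_s)\prod_{j=s}^t\phi_M(\nu_j-Ce_j)\prod_{j=s}^{t-1}\mathbb E_{a_j}\phi_{\Sigma+\theta^2I}(e_{j+1}-Ae_j+F\nu_j-a_j). \tag{13}$$
Expanding the expectations writes (13) as a positive combination of Gaussian densities.

Each of these has precision matrix at most $c\theta^{-2}I$. The precision is also at least $I/c$, because its quadratic form dominates
$$\frac1c\Big(\|e_s\|^2+\sum_j\|e_{j+1}-(A-FC)e_j\|^2\Big)$$
and $A-FC$ is Schur stable. The gradient of each log-density at the origin has norm at most $c\theta^{-5}\sqrt\tau\le c\theta^{-6}$. The mean therefore has norm at most $c\theta^{-6}$.

Restrict every $e_j$ to a centered cube whose side is a large constant times $\theta^{-6}$. By Chebyshev's inequality, each Gaussian component loses at most a fraction $\theta^2$ of its mass. On the product of the cubes, its log-density is $c\theta^{-9}$-Lipschitz. If the mesh is a small constant times $\theta^{12}$, the log-density varies by at most $\theta^2$ on each product cell.

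These relative errors are uniform over the components. Hence the ratio $e_t^\circ$ of Riemann sums approximates $\tilde e_t$ to within $cb\theta^2\le c\theta$.

The factors in (13) link only consecutive stages, so the sums can be updated forward in time. There are at most $c\theta^{-18n}$ grid points per stage, and each update takes at most $cN\theta^{-36n}$ operations. ∎

### E. Proof of Theorem 2

The centers of the balls are bounded, by Assumption 2. Let $\varsigma$ be a small constant times $\ell^{-1/2}$. Consider the Gaussian law with covariance $\varsigma^2I$ and the same center as the ball. Conditioning it on the ball moves it by at most $\theta$ in $W_2$ and gives a density bounded by $\varsigma^{-n}$. Thus $\mathbb Q_t$ contains this conditioned law as a mixture component of weight $\varrho=\alpha\varsigma^n$.

Replace that component by the unconditioned Gaussian, recenter the mixture, and convolve it with $\mathcal N(0,\theta^2I)$. The result $\tilde{\mathbb Q}_t$ is centered, uniformly sub-Gaussian, and within $c\theta$ of $\mathbb Q_t$. It is the law of $\tilde a_t+\varsigma\iota_t\xi_t$, where $\iota_t$ is Bernoulli$(\varrho)$ and $\xi_t\sim\mathcal N(0,I)$ is independent of $(\tilde a_t,\iota_t)$.

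Use the policy (4) with these laws and $\tau=\lceil\theta^{-2}\rceil$. In Appendix B, include $\iota_t$ in $\omega_t$, write $\varsigma\iota_t$ in place of $\Sigma^{1/2}$, and replace the recursions of Step 3 by
$$d_{t+1}=Ad_t+\delta_t-\iota_tA\mathsf P_0d_t,\qquad \xi_t'=\xi_t+\iota_tA\mathsf P_0d_t/\varsigma.$$
Then
$$\mathsf P_0d_t=\sum_{j=s}^{t-1}A^{t-1-j}\mathsf P_0\delta_j\prod_{j<i<t}(1-\iota_i).$$
Each product is independent of the corresponding $\delta_j$. Minkowski's inequality therefore gives
$$\big(\mathbb E\|\mathsf P_0d_t\|^2\big)^{1/2}\le c\theta\sum_{i\ge0}(1+i)^{n-1}(1-\varrho)^{i/2}\le c\theta\varrho^{-n}.$$
The left side of (8) is now at most $ch\theta^2\varrho^{-2n}\varsigma^{-2}\le ch\theta^2\ell^{n^2+1}$.

Step 4 and the proof of Lemma 3 are unchanged. Summing over episodes as in the proof of Theorem 1 gives the result. ∎

### F. Proof of Theorem 3

*Convergence of the gains.* Let $\bar P_t$ be the Kalman prediction covariance, so that $G_t=\bar P_tC^\top(C\bar P_tC^\top+M)^{-1}$. We use the following facts from [17]. For a detectable pair $(A,C)$, the equation
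$$\bar P=A(\bar P-\bar PC^\top S^{-1}C\bar P)A^\top+\Sigma,\qquad S=C\bar PC^\top+M, \tag{14}$$
has a unique positive semidefinite solution for which $\bar A=A(I-\bar PC^\top S^{-1}C)$ has spectral radius at most one. The Riccati recursion converges to it from every initial covariance that dominates it.

To extend the convergence to $\Sigma_0\succ0$, let $\bar P_t'\succeq\bar P_t$ be the sequence started from $a\Sigma_0\succeq\bar P$, with $a\ge1$. Over any horizon, the determinants of the two output covariances have ratio at most $a^n$. This ratio is a product of ratios of innovation determinants, each at least one. The product over stages $t,\dots,t+n-1$ therefore tends to one as $t\to\infty$.

That product is the determinant ratio of two bounded covariance matrices that differ by $O_n(\bar P_t'-\bar P_t)O_n^\top\succeq0$, where $O_n$ is the observability matrix. Hence $\bar P_t'-\bar P_t\to0$, and $G_t\to G=\bar PC^\top S^{-1}$.

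*A Jordan chain of $\bar A$.* Let $W$ have full row rank and kernel $\mathcal C+\mathrm{range}(\mathsf P_-+\mathsf P_+)$. Then $W\Sigma=0$ and $WA=A_0W$. The spectrum of $A_0$ lies on the unit circle, and its largest Jordan block has size $k$. With $X=W\bar PW^\top$ and $Y=W\bar PC^\top$, (14) gives
$$A_0^{-1}XA_0^{-\top}=X-YS^{-1}Y^\top.$$
The left side is dominated by $X$ and has the same rank, so the range of $X$ is invariant under $A_0$. On that range, $|\det A_0|=1$. Thus the left side and $X$ have equal determinants there, which forces $Y=0$.

It follows that $WG=0$ and $W\bar A=A_0W$. The minimal polynomial of $A_0$ therefore divides that of $\bar A$. So there are $\lambda$ with $|\lambda|=1$ and vectors $f_1\neq0,f_2,\dots,f_k$ such that $(\bar A-\lambda I)f_j=f_{j-1}$, where $f_0=0$. By hypothesis,
$$K(I-GC)f_1=-\lambda H^{-1}B^\top Pf_1\neq0. \tag{15}$$

*The prior.* Stabilizability and $k\ge1$ imply $B\ne0$. By Proposition 2, we may therefore assume that $\theta$ is small. Let $\psi\not\equiv0$ be smooth and supported in $[1/3,2/3]$, and put $\varphi(i)=\tau^{-1/2}\psi(i/\tau)$. With $\mathsf D$ denoting the forward difference, define
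$$\mathsf b_i=\sum_{j=1}^k\lambda^{i+j-1}(\mathsf D^{j-1}\varphi)(i)\,f_j.$$
Direct substitution gives
$$\mathsf b_{i+1}-\bar A\mathsf b_i=\lambda^{i+k}(\mathsf D^k\varphi)(i)f_k,$$
which has norm at most $c\tau^{-k-1/2}\le c\theta$.

The terms with $j\ge2$ in $\mathsf b$ have $\ell_2$ norm $O(1/\tau)$. In view of (15), we can replace $\mathsf b$ by a small constant multiple of its real or imaginary part so that it is supported in $(0,\tau)$ and
$$\|\mathsf b_{i+1}-\bar A\mathsf b_i\|\le\frac\theta2,\qquad\sum_i\|\mathsf b_i\|^2\le1,\qquad\sum_i\|K(I-GC)\mathsf b_i\|^2\ge\frac1c.$$

Form a sequence $d$ by placing copies of $\mathsf b$, with independent fair signs, on consecutive intervals of length $\tau$ in $[t_0,T-t_0]$. Let $\mu_t=d_{t+1}-A(I-G_tC)d_t$. If $t_0=t_0(\theta)$ is large, then $\|\mu_t\|\le\theta$, and the last inequality above persists with $K_t$ and $G_t$ in place of $K$ and $G$.

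Let $\hat z_t^0$ be the nominal Kalman estimate, which is a function of $\eta_{0:t}$. Under the translated laws,
$$\hat z_t=\hat z_t^0+(I-G_tC)d_t.$$
The nominal innovations are independent Gaussian vectors with means $Cd_t$ and covariances at least $M$. Each sign is thus observed at a bounded signal-to-noise ratio, and its expected posterior variance is at least $1/c$. Every interval contributes at least $1/c$ to the sum in (5). Hence
$$\liminf_{T\to\infty}\mathcal R_T(\theta)/T\ge1/(c\tau)-c\theta^2,$$
which proves the bound.

*The two special cases.* If $\mathrm{rank}\,B=n$, then $B^\top P$ is injective. If $\Sigma=0$ and $A$ has spectral radius one, then $\bar P=0$ and $\bar A=A$. In that case, $B^\top Pf=0$ would give $Kf=0$ and $(A+BK)f=\lambda f$, contradicting Schur stability. ∎

### G. Proof of Theorem 4

Again we may assume that $\theta$ is small. Let $\tau=\lceil\theta^{-2/3}\rceil$. On consecutive intervals of length $\tau$, let $d$ be a small constant multiple of the bump $\varphi$ from Appendix F, with independent fair signs. Choose the constant so that $\mu_t=d_{t+1}-d_t$ satisfies $|\mu_t|\le\theta$, $|d_t|\le1/8$, and the sum of $d_t^2$ over each interval lies in $[1/c,1]$. Under the translated laws,
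$$z_t\in z_0+d_t+\mathbb Z.$$

Let $p$ be the conditional density of $\eta_t$ given $\eta_{0:t-1}$ and the signs. Let $\bar p$ be the conditional density given $\eta_{0:t-1}$ alone. By Tweedie's formula,
$$\hat z_t-\mathbb E[\hat z_t\mid\eta_{0:t}]=M\,\big(\log(p/\bar p)\big)'(\eta_t). \tag{16}$$
We bound this quantity from below using the test function $\mathsf h(y)=e^{2\pi\mathrm iy}$. Put $\bar{\mathsf h}=\int\mathsf h\bar p$ and
$$\chi(y)=\frac1{\bar p(y)}\int_y^\infty(\mathsf h-\bar{\mathsf h})\,\bar p.$$
The ratio $p/\bar p$ is bounded, because $\bar p$ is a finite mixture that gives $p$ positive weight. Integration by parts therefore yields
$$\int\mathsf hp-\bar{\mathsf h}=\int\chi\,\big(\log(p/\bar p)\big)'\,p. \tag{17}$$

*Bounding $\chi$.* Use the observer (3) with gain $F=M^{-1/2}$. By summation by parts, the translations contribute at most $2\max_j|d_j|$ to $|e_t|$. The remainder of $e_t$ is sub-Gaussian with variance proxy at most $c_{\mathbb Q}\sqrt M+(1-F)^{2t}\Sigma_0$, where $c_{\mathbb Q}$ depends only on $\mathbb Q$.

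If $M\ge M_0\ge16$ is large enough, then $\mathbb E\exp(e_t^2/M)\le2$ for all large $t$. The event
$$\mathcal G=\big\{\mathbb E[\exp(e_t^2/M)\mid\eta_{0:t-1}]\le20\big\}$$
then has probability at least $0.9$.

On $\mathcal G$, integrating over $v_t$ shows that $\mathbb E[\exp(\nu_t^2/(3M))\mid\eta_{0:t-1}]\le20\sqrt3$. Also, $|e_t|\le c$ with conditional probability at least $1/2$. Hence
$$|\chi\bar p|(o_t+y)\le c\,e^{-y^2/(3M)},\qquad \bar p(o_t+y)\ge c^{-1}e^{-(|y|+c)^2/(2M)}.$$
Since $2/3>1/2$, we conclude that $\int|\chi|^2\bar p\le c$ on $\mathcal G$. By (16), (17), and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\Big|\int\mathsf hp-\bar{\mathsf h}\Big|;\mathcal G\Big]\le c\,\Big(\mathbb E\big|\hat z_t-\mathbb E[\hat z_t\mid\eta_{0:t}]\big|^2\Big)^{1/2}. \tag{18}$$

*Bounding the left side of (18).* Put $\varpi=e^{-2\pi^2M}$. Then
$$\int\mathsf hp=\varpi\,e^{2\pi\mathrm id_t}\,\mathbb E\big[e^{2\pi\mathrm iz_0}\mid\eta_{0:t-1},\text{signs}\big].$$
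The average of $\varpi^{-1}e^{2\pi\mathrm i(\eta_j-d_j)}$ over $j<t$ estimates $e^{2\pi\mathrm iz_0}$ with mean squared error at most $c/t$. Thus $\int\mathsf hp$ is within $c/\sqrt t$, in mean, of $\varpi e^{2\pi\mathrm i(z_0+d_t)}$.

On the other hand, suppose that $z_0$, all nominal disturbances, and all signs except the current one are revealed. Any test of the current sign still errs with probability at least $\Pr(\mathcal N(0,1)>M^{-1/2})\ge0.4$. The two possible values of $\varpi e^{2\pi\mathrm i(z_0+d_t)}$ are $2\varpi|\sin2\pi d_t|$ apart. So $\bar{\mathsf h}$ misses the true value by at least $\varpi|\sin2\pi d_t|$ on a subset of $\mathcal G$ of probability at least $0.3$.

The left side of (18) is therefore at least $|d_t|/c-c/\sqrt t$. Since $|K_t|\ge1/c$ for $t\le T-2$, substitution into (5) gives, for large $T$,
$$\mathcal R_T(\theta)\ge T/(c\tau)-c\log T-cT\theta^2.$$
This proves the theorem. ∎

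### H. Proof of Proposition 3

Let $w_0$ round $2z_0$ to the lattice $\theta\mathbb Z$. For $t\ge1$, let $w_t=\theta\epsilon_t$, where the fixed sequence $\epsilon_t\in\{0,1\}$ is part of the adversary's description. Since $|w_t|\le\theta$, the proof of Lemma 1 applies, and so does (5). We draw the $\epsilon_t$ as independent fair bits.

Given the bits, $z_t$ lies in a known translate of $2^{t-1}\theta\mathbb Z$. Rounding $\eta_t$ to this set shows that $\mathbb E|z_t-\hat z_t|^2\to0$.

When the bits are unknown, $z_t$ has entropy at least $(t-1)\log2$. Its conditional entropy given $\eta_t$ is bounded in $t$, since $z_t\in\theta\mathbb Z$ and $\eta_t-z_t$ has unit variance. Put $p_j=\mathbb E\,\mathrm{Var}(z_j\mid\eta_{0:j-1})$. The chain rule for mutual information and the Gaussian bound on entropy give
$$\sum_{j\le t}\tfrac12\log(1+p_j)\ge t\log2-O_\theta(1).$$
By concavity, the long-run average of $p_j$ is at least $3$.

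For $j\ge1$, we have $p_{j+1}=4\,\mathbb E\,\mathrm{Var}(z_j\mid\eta_{0:j})+\theta^2/4$. Hence the long-run average of
$$\mathbb E\big|\hat z_j-\mathbb E[\hat z_j\mid\eta_{0:j}]\big|^2=\mathbb E\,\mathrm{Var}(z_j\mid\eta_{0:j})-\mathbb E|z_j-\hat z_j|^2$$
is at least $1/2$. Since $|K_t|\ge1/c$ for $t\le T-2$, (5) gives $\liminf_T\mathcal R_T(\theta)/T\ge1/c-c\theta^2$. ∎
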